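# The Exact Price of Credal Supervision in Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In credal learning each training instance is annotated with a closed, convex set of label distributions. For $L$-Lipschitz convex losses, Campagner's generalization theorem bounds the excess risk by a sampling term plus $L(\alpha+2\eta)$, where $\alpha$ is the ambiguity of the annotations and $\eta$ their calibration error. Matching lower bounds were left open. In this article we replace this penalty by the optimal one. Our contributions are the following: 1) we determine the exact minimax penalty for proper learning of convex classes, for every loss, every law of the credal sets and every $\eta$, and we compute its worst case in closed form for the total variation metric; 2) we prove that optimistic, pessimistic and trade-off risk minimization are always within a logarithmic factor of this penalty, and that no aggregation operator avoids the factor or improves its leading constant; 3) we attain the optimal penalty by stochastic gradient descent, and we attain the sharp bound $L((1-1/k)\alpha+2\eta)$ for $k$ labels by a single convex program, which is solvable in polynomial time for linear credal sets of known diameter.

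## 1 Introduction

An annotator who cannot commit to one label distribution may report a *credal set*, that is, a closed and convex set of them. Such supervision covers partial labels, noisy labels and set-valued pseudo-labels [9, 14]. The usual way to learn from it is *generalized risk minimization* (GRM), which aggregates the losses compatible with each annotation into one number. Taking their minimum, maximum or midpoint gives optimistic [12], pessimistic [10] and trade-off [9] risk minimization (ORM, PRM and TRM).

The main theorem of Campagner [9, Theorem 2.1] bounds the gap between the true and the aggregated empirical risk by a Rademacher term plus $L(\eta+\alpha)$. Its refined form gives $L(\eta+\alpha/2)$ for TRM. Applied to the learned hypothesis and to its competitor, it yields the excess-risk penalty $L(\alpha+2\eta)$. The same article asks for matching lower bounds, and asks how well ORM can stand in for TRM.

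Later results address parts of the first question in related models. Wang and Chau [21] obtain the penalty $L\alpha$ for cross-entropy and $\eta=0$, without assuming a convex class. Venkatesh et al. [20] bound the price of disagreement among finitely many labelers between half the credal diameter and the full diameter. Anahtarci [4] finds the exact value $\mathbb E[1-1/k(x)]$ for the 0–1 loss, when $k(x)$ labels are admissible at $x$ and predictors are unrestricted. Pukdee et al. [17] exploit smoothness in the features to learn from intervals. Blanc [6] shows that randomized hypotheses achieve better error constants under adversarial noise. None of these results gives the optimal penalty in the setting of [9].

In this work we show that: 1) the optimal penalty is an explicit quantity $V$, which never exceeds $L((1-1/k)\alpha+2\eta)$ and can be of much smaller order (Theorems 2.1 and 2.2); 2) ORM, PRM and TRM all have penalty at most $(e+o(1))V\ln(1/V)$, and on some problems every instance of GRM pays this much (Theorem 2.3); 3) a gradient method attains $V$, and adding a log-determinant barrier to ORM attains the sharp constant $1-1/k$ (Theorems 2.4 and 2.5).

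Several of our tools are borrowed. Minimax regret is an established criterion for incomplete data and distribution shift [2, 11, 15]. Jensen gaps arise from minimax duality in [1], and our treatment of $\eta$ follows the duality of transport-based robust optimization [7]. The constant $1-1/k$ is Bohnenblust's ratio between radius and diameter [8]. Inscribed ellipsoids and logarithmic barriers go back to [13, 16].

## 2 Methods

Let $Y=\{1,\dots,k\}$ with $k\ge2$, and put $c=1-1/k$. Let $\Delta$ be the simplex of distributions on $Y$, with vertices $\mathbf e_y$, and let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The collection $\mathcal C(Y)$ of nonempty credal sets is compact in the Hausdorff metric.

We work in the convex setting of [9]. The simplex carries a jointly convex metric $d$, for instance one induced by a norm. The loss of prediction $q$ on target $p$ is $g(p,q)$, where $g:\Delta^2\to\mathbb R$ is jointly convex and $L$-Lipschitz in each argument. Diameters and distances to sets refer to $d$, and $G=L\operatorname{diam}(\Delta)$.

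Any $q,q'$ can be written as $(1-t)o+ta$ and $(1-t)o+tb$, with $o,a,b\in\Delta$ and $t=\mathrm{TV}(q,q')$. Hence

$$L\,d(q,q')\le G\,\mathrm{TV}(q,q').\tag{1}$$

In particular, $d$ and $g$ are continuous. We use the minimax theorem [19] in the following form: a continuous convex–concave function on a product of compact convex sets satisfies $\min\max=\max\min$.

The following quantity will take the place of the diameter.

**Definition 2.1.** *The* advantage *of a random pair $(P,Q)\in\Delta^2$ is*

$$J(P,Q)=\mathbb E\,[g(P,\mathbb EQ)-g(P,Q)].$$

*For $C\in\mathcal C(Y)$ and $\lambda\ge0$, let*

$$\kappa(C)=\sup_{(P,Q):\,P\in C}J(P,Q),\qquad \kappa_\lambda(C)=\sup_{(P,Q)}\{J(P,Q)-\lambda\,\mathbb E\,d(P,C)\}.$$

Thus $\kappa(C)$ measures how much a prediction that is correlated with a target hidden in $C$ can gain over its own average. In $\kappa_\lambda$ the target may leave $C$, at cost $\lambda$ per unit of distance. Note that $\kappa_\lambda(C)$ is continuous in $(\lambda,C)$.

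**Proposition 2.1.** *The following hold.*

1. *$0\le\kappa_\lambda(C)\le G$, and $\kappa_\lambda(C)=\kappa(C)$ for $\lambda\ge2L$.*
2. *Both suprema may be restricted to pairs that take at most $k$ values.*
3. *$J(P,Q)\le L\,\mathbb E\,d(P,P')$, where $P'$ is an independent copy of $P$.*
4. *$\kappa(C)\le cL\operatorname{diam}(C)$.*

*Proof.* Constant pairs have advantage zero, and $J\le G$ always. Replacing $P$ by a nearest point of $C$ changes $J$ by at most $2L\,\mathbb E\,d(P,C)$. This proves 1.

For 2, by continuity it suffices to consider pairs with finitely many values $(p_j,q_j)$. Fix these values and the mean $\bar q=\mathbb EQ$. The objective is then linear in the weights $w\ge0$, which are subject to the $k$ equations $\sum_jw_jq_j=\bar q$. These equations imply $\sum_jw_j=1$. An optimal vertex of this polytope has at most $k$ nonzero weights.

For 3, let $(P',Q')$ be an independent copy of $(P,Q)$. By convexity and the Lipschitz property,

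$$\mathbb E\,g(P,\mathbb EQ)\le\mathbb E\,g(P,Q')\le\mathbb E\,g(P',Q')+L\,\mathbb E\,d(P,P').$$

Finally, if $P$ takes at most $k$ values then $\Pr(P\ne P')\le c$, which gives 4. □

**Example 2.1.** Let $d$ be Euclidean, let $D=\operatorname{diam}(C)$, and write $\operatorname{Var}P=\mathbb E\|P-\mathbb EP\|_2^2$. If $P\in C$ takes at most $k$ values, then $\operatorname{Var}P=\frac12\mathbb E\|P-P'\|_2^2\le cD^2/2$.

For every loss, joint convexity gives $J\le\mathbb E\,g(P,\mathbb EQ)-g(\mathbb EP,\mathbb EQ)\le L\sqrt{\operatorname{Var}P}$. Hence $\kappa(C)\le LD\sqrt{c/2}$. For the squared loss $\frac12\|p-q\|_2^2$ we have $J=\frac12(\operatorname{Var}P-\operatorname{Var}(P-Q))$. Hence $\kappa(C)\le cD^2/4$, which is of second order in the diameter.

### 2.1 Credal Learning

A data-generating distribution $\mathcal D$ produces triples $(x,p,C)\in X\times\Delta\times\mathcal C(Y)$. The learner sees only $(x_i,C_i)$ from $m$ independent triples. The hidden target $p$ may be the conditional label distribution at $x$, or the point mass at the true label. Our upper bounds cover both readings, provided the same target is used to define risk and calibration.

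Following [9], the *degree of ambiguity* is $\alpha=\mathbb E\operatorname{diam}(C)$, and $\mathcal D$ is *$(1-\eta)$-calibrated* if $\mathbb E\,d(p,C)\le\eta$. Let $\mathfrak D(\nu,\eta)$ be the family of $(1-\eta)$-calibrated distributions under which $C$ has law $\nu$.

Let $\mathcal H$ be a convex class of functions $X\to\Delta$. Learners may be randomized, and they are proper: their output lies in $\mathcal H$. We assume that each set $\mathcal H_S=\{(h(x_i))_{i\le m}:h\in\mathcal H\}$ is closed, so that empirical minima exist, and we make the usual measurability assumptions. Write

$$L_{\mathcal D}(h)=\mathbb E\,g(p,h(x)),\qquad L_S(h)=\frac1m\sum_ig(p_i,h(x_i)),\qquad \mathrm{ex}(h)=L_{\mathcal D}(h)-\inf_{\mathcal H}L_{\mathcal D}.$$

Let $\mathcal R_m=\mathbb E\sup_h\frac1m\sum_i\sigma_ig(p_i,h(x_i))$, where the $\sigma_i$ are independent uniform signs. Symmetrization [18, Lemma 26.2] states that $\mathbb E\sup_h(L_{\mathcal D}-L_S)(h)\le2\mathcal R_m$. Since $\mathbb E\min L_S\le\inf L_{\mathcal D}$, every learner $\hat h$ satisfies

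$$\mathbb E\,\mathrm{ex}(\hat h)\le2\mathcal R_m+\mathbb E\,[L_S(\hat h)-\min_{\mathcal H}L_S].\tag{2}$$

We call $\mathcal H$ *finitely generated* if it is the convex hull of finitely many functions. Its loss class is then totally bounded in the supremum norm, so $\mathcal R_m\to0$ uniformly in $\mathcal D$.

An *aggregation operator* $A$ assigns to each compact interval one of its points. GRM minimizes

$$L_S^A(h)=\frac1m\sum_iA(\{g(p,h(x_i)):p\in C_i\}).$$

The operators $A_w=(1-w)\min+w\max$ give ORM, TRM and PRM for $w=0,\frac12,1$.

Our first learner instead compares two predictions under a common target. For $\lambda\in[0,2L]$, define

$$r_\lambda(q,q';C)=\max_{p\in\Delta}\{g(p,q)-g(p,q')-\lambda d(p,C)\},$$

$$\hat h_\lambda\in\arg\min_{h\in\mathcal H}\ \max_{h'\in\mathcal H}\ \frac1m\sum_ir_\lambda(h(x_i),h'(x_i);C_i).\tag{3}$$

We abbreviate $\hat\kappa_\lambda=\frac1m\sum_i\kappa_\lambda(C_i)$, which is observable, and $\hat\eta=\frac1m\sum_id(p_i,C_i)$, which is not.

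**Definition 2.2.** *The* price of credal supervision *is*

$$V(\nu,\eta)=\min_{0\le\lambda\le2L}\{\lambda\eta+\mathbb E_{C\sim\nu}\,\kappa_\lambda(C)\}.$$

By Proposition 2.1, the minimum is unchanged if all $\lambda\ge0$ are allowed, and

$$V(\nu,0)=\mathbb E\,\kappa(C),\qquad V(\nu,\eta)\le\min\{G,\ L(c\alpha+2\eta)\}.\tag{4}$$

### 2.2 Learning-Theoretic Properties

Our main result shows that $V$ is the exact penalty. We first prove it in expectation, and then derive a tail bound.

**Theorem 2.1.** *Fix any loss $g$ as above, any law $\nu$ and any $\eta\ge0$.*

1. *For every convex class $\mathcal H$, every $\mathcal D\in\mathfrak D(\nu,\eta)$ and every $\lambda\in[0,2L]$,*
$$\mathbb E\,\mathrm{ex}(\hat h_\lambda)\le2\mathcal R_m+\lambda\eta+\mathbb E\,\kappa_\lambda(C).$$
*If $\hat\lambda$ minimizes $\lambda\eta+\hat\kappa_\lambda$ over $[0,2L]$, which requires no knowledge of $\nu$, then*
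$$\mathbb E\,\mathrm{ex}(\hat h_{\hat\lambda})\le V(\nu,\eta)+2\mathcal R_m+\frac{G}{2\sqrt m}.$$

2. *For every $\epsilon>0$ there is a finitely generated class on $X=[0,1]$ such that, for every $m$ and every learner $\hat h$, some $\mathcal D\in\mathfrak D(\nu,\eta)$ has*
$$\mathbb E\,\mathrm{ex}(\hat h)\ge V(\nu,\eta)-\epsilon.$$
*Under this distribution both $p$ and $C$ are functions of $x$.*

*Proof of 1.* For $u,v\in\mathcal H_S$ let $R(u,v)=\frac1m\sum_ir_\lambda(u_i,v_i;C_i)$. This function is continuous, and it is convex in $u$.

Take $v^1,\dots,v^N\in\mathcal H_S$ and a probability vector $w$, and put $\bar v=\sum_jw_jv^j\in\mathcal H_S$. For each $i$, let $Q=v_i^j$ with probability $w_j$, and let $P$ attain the maximum in $r_\lambda(\bar v_i,Q;C_i)$. Definition 2.1, averaged over $i$, gives $\sum_jw_jR(\bar v,v^j)\le\hat\kappa_\lambda$. By the minimax theorem,

$$\min_u\max_jR(u,v^j)=\max_w\min_u\sum_jw_jR(u,v^j)\le\hat\kappa_\lambda.$$

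The compact sets $\{u:R(u,v)\le\hat\kappa_\lambda\}$, for $v\in\mathcal H_S$, therefore have the finite intersection property. So the value of (3) is at most $\hat\kappa_\lambda$. Taking $p=p_i$ in each $r_\lambda$, we obtain for all $\lambda$ simultaneously

$$L_S(\hat h_\lambda)-\min_{\mathcal H}L_S\le\hat\kappa_\lambda+\lambda\hat\eta.\tag{5}$$

The first claim follows from (2). For the second, we have $\mathbb E[\hat\kappa_{\hat\lambda}+\hat\lambda\eta]\le V(\nu,\eta)$, while

$$\mathbb E[\hat\lambda(\hat\eta-\eta)]\le2L\,\mathbb E(\hat\eta-\mathbb E\hat\eta)_+\le L\sqrt{\operatorname{Var}\hat\eta}\le\frac G{2\sqrt m}.$$

*Proof of 2.* Let $C\sim\nu$ and let $W,U$ be uniform on $[0,1]$, all independent. A *scheme* is a pair of Borel functions $P,Q$ of $(C,W,U)$ with values in $\Delta$. Put $\bar Q=\mathbb E[Q\mid C,W]$. The *gain* of the scheme is $\mathbb E[g(P,\bar Q)-g(P,Q)]$, and its *cost* is $\mathbb E\,d(P,C)$.

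A continuous function on a product of compact metric spaces, minimized over a continuously varying compact set, has a Borel minimizer [3, Theorem 18.19]. So we may replace $P$ by a nearest point of $C$. This makes the cost zero, and lowers the gain by at most $2L$ times the original cost.

Let $\Gamma(t)$ be the supremum of the gain over schemes of cost at most $t\ge0$. It is finite and nondecreasing. It is also concave, because $W$ can be used to mix two schemes. We claim that $\Gamma(\eta)\ge V(\nu,\eta)$.

Partition $\mathcal C(Y)$ into finitely many Borel cells of small Hausdorff diameter. On each cell, use a pair that nearly attains $\kappa_\lambda$ at one representative. Since $d(p,C)$ is uniformly continuous, this shows that for every $\lambda\ge0$,

$$\sup_{\text{schemes}}(\text{gain}-\lambda\cdot\text{cost})\ge\mathbb E\,\kappa_\lambda(C).\tag{6}$$

If $\eta>0$, let $\lambda\ge0$ be a supergradient of $\Gamma$ at $\eta$. Every scheme has $\text{gain}\le\Gamma(\eta)+\lambda(\text{cost}-\eta)$, so (6) gives $\Gamma(\eta)\ge\lambda\eta+\mathbb E\,\kappa_\lambda(C)\ge V(\nu,\eta)$. If $\eta=0$, apply (6) with $\lambda=2L$ and then move $P$ to a nearest point of $C$. This proves the claim.

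Now fix a scheme of cost at most $\eta$ and gain at least $V(\nu,\eta)-\epsilon/2$. Let the feature be $x=(C,W,U_1,\dots,U_N)$, with independent uniform $U_j$. A Borel isomorphism identifies the feature space with $[0,1]$. Let $\mathcal H$ be the convex hull of the functions $h_j(x)=Q(C,W,U_j)$. Under $\mathcal D_j$, let the target be $P(C,W,U_j)$. Then $\mathcal D_j\in\mathfrak D(\nu,\eta)$ and $L_{\mathcal D_j}(h_j)=\mathbb E\,g(P,Q)$.

The function

$$f(w)=\frac1N\sum_jL_{\mathcal D_j}\Big(\sum_iw_ih_i\Big)$$

is convex and invariant under permutations of $w$, so uniform weights minimize it. Given $(C,W)$, the vectors $h_i(x)$ are independent with mean $\bar Q$. Hence $\mathbb E\,\mathrm{TV}(\frac1N\sum_ih_i(x),\bar Q)\le\frac12\sqrt{k/N}$. By (1), for every $w$,

$$f(w)\ge\mathbb E\,g(P,\bar Q)-\frac G2\sqrt{k/N}.$$

For large $N$, every $h\in\mathcal H$ thus has excess risk at least $V(\nu,\eta)-\epsilon$ on average over $j$. The observed sample has the same law under all $\mathcal D_j$, and so does $\hat h$. Some $j$ therefore has the required property. □

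**Corollary 2.1.** *The learner $\hat h_{2L}$ uses neither $\nu$ nor $\eta$. With probability at least $1-\delta$ it satisfies*

$$\mathrm{ex}(\hat h_{2L})\le2\mathcal R_m+\mathbb E\,\kappa(C)+2L\eta+5G\sqrt{\frac{\ln(1/\delta)}{2m}},$$

*where $\mathbb E\,\kappa(C)\le cL\alpha$.*

*Proof.* Fix $h'\in\mathcal H$. By (5),

$$L_{\mathcal D}(\hat h_{2L})-L_{\mathcal D}(h')\le\sup_h[(L_{\mathcal D}-L_S)(h)-(L_{\mathcal D}-L_S)(h')]+\hat\kappa_{2L}+2L\hat\eta.$$

The right side has mean at most $2\mathcal R_m+\mathbb E\,\kappa(C)+2L\eta$. Changing one observation changes its three terms by at most $2G/m$, $G/m$ and $2G/m$. Apply McDiarmid's inequality, and let $L_{\mathcal D}(h')$ decrease to the infimum. □

The bound of [9] is expressed through $\alpha$ and $\eta$ alone. For total variation we can compute the best bound of that form.

**Theorem 2.2.** *Let $d=\mathrm{TV}$ and $\alpha\in[0,1]$. The maximum of $V(\nu,\eta)$, over all admissible $L$-Lipschitz losses and all laws $\nu$ of ambiguity $\alpha$, equals $L\,\Phi_k(\alpha,\eta)$, where*

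$$\Phi_k(\alpha,\eta)=\begin{cases}c\alpha+2\eta-\dfrac{\eta^2}{c(1-\alpha)}&\text{if }\eta<c(1-\alpha),\\[2mm] c&\text{otherwise.}\end{cases}$$

*Proof.* Define $\phi(p)\in L^2(Y\times[0,1])$ by $\phi(p)(y,t)=\mathbb 1\{t<p_y\}-1/k$, with counting measure on $Y$. Then

$$\langle\phi(p),\phi(p')\rangle=\sum_y\min(p_y,p_y')-\frac1k=c-d(p,p').$$

Let $(P,Q)$ take at most $k$ values, and let $Z=Z(P)$ be a nearest point of $C$. Put $a=\mathbb E\phi(P)$ and $b=\mathbb E\phi(Z)$, and let primes denote independent copies. As $Z$ takes at most $k$ values,

$$\|b\|^2=c-\mathbb E\,d(Z,Z')\ge c(1-\operatorname{diam}C).$$

By the triangle inequality, $\langle a,b\rangle=c-\mathbb E\,d(P,Z')\ge\|b\|^2-\mathbb E\,d(P,C)$. For $s\in[0,1]$, the inequality $\|a-sb\|^2\ge0$ therefore gives

$$c-\mathbb E\,d(P,P')=\|a\|^2\ge s(2-s)\,c\,(1-\operatorname{diam}C)-2s\,\mathbb E\,d(P,C).$$

By Proposition 2.1, $\kappa_{2sL}(C)\le Lc\,[1-s(2-s)(1-\operatorname{diam}C)]$. Consequently

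$$V(\nu,\eta)\le L\,[c-s(2-s)c(1-\alpha)+2s\eta].$$

Choose $s=1-\eta/(c(1-\alpha))$ in the first case and $s=0$ in the second. This proves the upper bound.

For equality take $g=L\cdot\mathrm{TV}$. Let $C=\Delta$ with probability $\alpha$, and $C=\{\mathbf e_1\}$ otherwise. If $P=Q=\mathbf e_y$ with $y\sim\pi$, then $J=L(1-\|\pi\|_2^2)$. For $C=\Delta$ take $\pi$ uniform. For $C=\{\mathbf e_1\}$ put mass $1-\theta$ on label 1 and spread the rest uniformly, where $\theta=\min\{c,\eta/(1-\alpha)\}$, with $\theta=c$ if $\alpha=1$. Since $(1-\alpha)\theta\le\eta$, every $\lambda\ge0$ satisfies

$$\lambda\eta+\mathbb E\,\kappa_\lambda(C)\ge L\,[c\alpha+(1-\alpha)(2\theta-\theta^2/c)]=L\,\Phi_k(\alpha,\eta).\qquad\square$$

Two observations follow. First, neither coefficient in $L(c\alpha+2\eta)$ can be lowered. Second, the excess-risk bound printed as Eq. (7) in [9] needs a correction. For TRM and $\eta=0$ it would give a penalty of at most $L\alpha/2$, and no learner can guarantee this when $k\ge3$. The targets in the last construction are deterministic labels, so this conclusion holds under either reading of $p$.

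We now return to GRM. The next result gives a new guarantee for its standard instances, and shows how far the whole family is from optimal.

**Theorem 2.3.** *Write $V=V(\nu,\eta)$.*

1. *For every $w\in[0,1]$, every convex $\mathcal H$ and every $\mathcal D\in\mathfrak D(\nu,\eta)$, any minimizer $\hat h$ of $L_S^{A_w}$ satisfies*
$$\mathbb E\,\mathrm{ex}(\hat h)\le2\mathcal R_m+e\,V\ln\frac{4G}{V}.$$
*The last term is read as zero when $V=0$.*

2. *Let $k\ge3$ and $0<v<1/(16e)$. There is a problem with a finitely generated class, $L=G=1$, $\eta=0$ and $V\le v$, on which the following holds with probability at least $1-2^{-m}$. For every aggregation operator $A$, every minimizer of $L_S^A$ has excess risk at least*
$$e\,v\ln\frac1{16ev}.$$

3. *Let $k\ge3$, $g=d=\mathrm{TV}$, $\alpha+2\eta<1$ and $\gamma\in(0,1)$. There is a problem with these parameters and a finitely generated class on which, with probability tending to one, every instance of GRM has excess risk at least $\alpha+2\eta-\gamma$.*

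*Proof of 1.* We first show that there are laws $\mu_i$ on $C_i$ such that $\hat h$ minimizes

$$F(h)=\frac1m\sum_i\mathbb E_{Z\sim\mu_i}\,g(Z,h(x_i)).$$

Let $z_i$ minimize $g(\cdot,\hat h(x_i))$ on $C_i$. Let $\tilde F$ be obtained from $L_S^{A_w}$ by replacing the $i$th minimum with $g(z_i,h(x_i))$. Then $\tilde F\ge L_S^{A_w}$, with equality at $\hat h$, so $\hat h$ minimizes $\tilde F$. Write each maximum in $\tilde F$ as a maximum over laws on $C_i$. The minimax theorem provides laws $\mu_i'$ such that, for $\mu_i=(1-w)\delta_{z_i}+w\mu_i'$, we have $\min F=\tilde F(\hat h)\ge F(\hat h)$. This proves the assertion.

Let $h'$ minimize $L_S$, and put $h_t=(1-t)\hat h+th'$ and $\rho=1/e$. For each $i$, consider the pair

$$(P,Q)=\begin{cases}(p_i,h_t(x_i))&\text{with probability }\rho,\\(Z,\hat h(x_i)),\ Z\sim\mu_i,&\text{otherwise.}\end{cases}$$

It has $\mathbb EQ=h_{\rho t}(x_i)$ and $\mathbb E\,d(P,C_i)=\rho\,d(p_i,C_i)$. Definition 2.1, averaged over $i$, gives

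$$\rho\,[L_S(h_{\rho t})-L_S(h_t)]+(1-\rho)[F(h_{\rho t})-F(\hat h)]\le\hat\kappa_\lambda+\lambda\rho\hat\eta.$$

The second bracket is nonnegative, so $L_S(h_{t/e})-L_S(h_t)\le e\hat\kappa_\lambda+\lambda\hat\eta$. Sum this over $t=1,e^{-1},\dots,e^{-(n-1)}$, and add $L_S(\hat h)-L_S(h_{e^{-n}})\le Ge^{-n}$, which follows from (1). Choosing the $\lambda$ that attains $V$, we get

$$\mathbb E[L_S(\hat h)-\min L_S]\le neV+Ge^{-n}.$$

If $V=0$, let $n\to\infty$. Otherwise take $n=\lceil\ln(G/V)\rceil$ and use $e+1\le e\ln4$. The claim follows from (2).

*Proof of 2.* Let $\epsilon=2ev<1/8$, let $d=\mathrm{TV}$, and define

$$g(p,q)=\max\Big\{p_3,\ \epsilon p_2\ln\frac{p_2}{q_2+\epsilon}\Big\}.$$

This loss is nonnegative and jointly convex. Where the second expression is positive, its partial derivatives in $p_2$ and $q_2$ are bounded in absolute value by $\epsilon(1+\ln(1/\epsilon))\le1$ and by $1$, respectively. So we may take $L=G=1$. For every $q$, the loss interval $\{g(p,q):p\in\Delta\}$ is $[0,1]$, with endpoints attained at $\mathbf e_1$ and $\mathbf e_3$.

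Since $(\ln u)_+\le u/e$ for $u>0$,

$$g(P,\mathbb EQ)-g(P,Q)\le\frac\epsilon e\cdot\frac{Q_2+\epsilon}{\mathbb EQ_2+\epsilon}.$$

Hence $\kappa(\Delta)\le\epsilon/e$. Take two equally likely features $a_0,a_1$, both with target $\mathbf e_2$, annotated by $\Delta$ and $\{\mathbf e_2\}$ respectively. Then $V\le\epsilon/(2e)=v$. For $t\in[0,1]$, let

$$h_t(a_0)=(1-t)\mathbf e_1+t\mathbf e_2,\qquad h_t(a_1)=t\mathbf e_1+(1-t)\mathbf e_2.$$

Whatever $A$ is, the feature $a_0$ contributes a constant to $L_S^A$. The loss at $a_1$ vanishes exactly when $t\le\epsilon$. So GRM returns some $t\le\epsilon$ as soon as $a_1$ occurs in the sample. Its risk is then at least $\frac\epsilon2\ln\frac1{2\epsilon}$, while $L_{\mathcal D}(h_{1/2})\le\epsilon\ln2$. The difference is $\frac\epsilon2\ln\frac1{8\epsilon}$, as claimed.

*Proof of 3.* Put $q_t=(1-t)\mathbf e_1+t\mathbf e_2$ for $t\in[0,1]$, and use the following problem.

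| Feature | Probability | Annotation | Target | $h_t$ |
|---|---|---|---|---|
| $a_0$ | $\alpha$ | $\Delta$ | $\mathbf e_2$ | $q_t$ |
| $a_1$ | $\eta$ | $\{\mathbf e_1\}$ | $\mathbf e_2$ | $q_t$ |
| $a_2$ | $\eta$ | $\{\mathbf e_2\}$ | $\mathbf e_2$ | $q_t$ |
| $a_3$ | $1-\alpha-2\eta$ | $\{\mathbf e_1\}$ | $\mathbf e_1$ | $q_{\gamma t}$ |

The loss interval at $a_0$ is always $[0,1]$. Thus $L_S^A(h_t)$ is affine in $t$, and its slope converges almost surely to $\gamma(1-\alpha-2\eta)>0$. GRM eventually returns $h_0$, whose risk is $\alpha+2\eta$. On the other hand, $L_{\mathcal D}(h_1)\le\gamma$. □

Parts 1 and 2 identify the worst penalty of ORM, PRM and TRM, among problems with $G=1$ and price at most $v$, as $(e+o(1))\,v\ln(1/v)$ when $k\ge3$. In this sense ORM is as good as TRM, or as any other aggregation rule. In the example of part 2 the bounds of [9] stay of constant order as $v\to0$, ORM, PRM and TRM pay order $v\ln(1/v)$, and the learner (3) pays at most $v$.

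Part 3 also shows why a better estimate of the risk could not have given Theorem 2.1. Change the first three targets in the table to $\mathbf e_1$. The observations, $\alpha$ and $\eta$ stay the same, but $L_{\mathcal D}(h_0)$ drops from $\alpha+2\eta$ to $0$. Every estimator of this risk therefore has expected error at least $\eta+\alpha/2$ on one of the two problems. So the refined gap bound of [9] is sharp for estimating the risk, although the learning guarantee derived from it is not.

### 2.3 Complexity-Theoretic Properties

The inner problem in (3) is a nonconcave maximization over all of $\mathcal H$. We give two ways to avoid it. The first rests on the fact that all losses compatible with an annotation share an approximate subgradient.

**Proposition 2.2.** *For all $q\in\Delta$, $C\in\mathcal C(Y)$ and $\lambda\ge0$, there is $v\in[-G/2,G/2]^k$ such that, for all $p,q'\in\Delta$,*

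$$g(p,q)-g(p,q')\le\langle v,q-q'\rangle+\kappa_\lambda(C)+\lambda d(p,C).$$

*Proof.* Apply the minimax theorem to $v$ and the law of a pair $(P,Q)$. The minimum of $-\langle v,q-\mathbb EQ\rangle$ over $v$ is $-G\,\mathrm{TV}(q,\mathbb EQ)$. So it suffices to show, for every pair, that

$$\mathbb E[g(P,q)-g(P,Q)-\lambda d(P,C)]-G\,\mathrm{TV}(q,\mathbb EQ)\le\kappa_\lambda(C).\tag{7}$$

A maximal coupling of $\mathbb EQ$ and $q$ gives a stochastic matrix $T$ with $(\mathbb EQ)T=q$ and $\sum_y\mathbb EQ_y(1-T_{yy})=\mathrm{TV}(q,\mathbb EQ)$. Since $\mathrm{TV}(Q,QT)\le\sum_yQ_y(1-T_{yy})$, inequality (1) yields

$$\mathbb E\,g(P,QT)\le\mathbb E\,g(P,Q)+G\,\mathrm{TV}(q,\mathbb EQ).$$

The left side of (7) is therefore at most $J(P,QT)-\lambda\mathbb E\,d(P,C)\le\kappa_\lambda(C)$. □

As in [9], suppose now that $\mathcal H$ is a closed convex subset of a vector-valued reproducing kernel Hilbert space with kernel $K_{\mathcal H}$. Assume that $K_{\mathcal H}(x,x)\preceq I$ and that $\|h\|\le B$ on $\mathcal H$. For $\epsilon\in(0,1)$, let $\mathcal N$ be the set of distributions whose coordinates are multiples of $1/\lceil k/\epsilon\rceil$. It is an $\epsilon$-net for TV with $O(1/\epsilon)^k$ elements.

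**Algorithm 1** Stochastic gradient descent with common subgradients

1. Choose $h_1\in\mathcal H$ and set $\mu=4B/(G\sqrt{km})$.
2. For $t=1,\dots,m$:
   - set $q_t=h_t(x_t)$;
   - let $v_t$ minimize, over $v\in[-G/2,G/2]^k$,
$$\max_{p,q'\in\mathcal N}\{g(p,q_t)-g(p,q')-\lambda d(p,C_t)-\langle v,q_t-q'\rangle\};$$
   - let $h_{t+1}$ be the projection of $h_t-\mu K_{\mathcal H}(\cdot,x_t)v_t$ onto $\mathcal H$.
3. Return $\bar h=\frac1m\sum_{t=1}^mh_t$.

**Theorem 2.4.** *For $\lambda\in[0,2L]$ and $\mathcal D\in\mathfrak D(\nu,\eta)$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{ex}(\bar h)\le\lambda\eta+\mathbb E\,\kappa_\lambda(C)+BG\sqrt{k/m}+6G\epsilon.$$

*For the best $\lambda$, the first two terms sum to $V(\nu,\eta)$. Each step requires one projection and one linear program with $k+1$ variables and $O(1/\epsilon)^{2k}$ constraints.*

*Proof.* By (1), the expression in braces is $4G$-Lipschitz in $p$ and $2G$-Lipschitz in $q'$ with respect to TV. Proposition 2.2 then gives, for every $h'\in\mathcal H$,

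$$g(p_t,h_t(x_t))-g(p_t,h'(x_t))\le\langle v_t,h_t(x_t)-h'(x_t)\rangle+\kappa_\lambda(C_t)+\lambda d(p_t,C_t)+6G\epsilon.$$

Projected gradient descent on a set of diameter $2B$, with gradients of norm at most $b$, has linear regret at most $2B^2/\mu+\mu mb^2/2$ [22]. Here $b=G\sqrt k/2$, so the inner products sum to at most $BG\sqrt{km}$. Since $h_t$ is independent of the $t$th triple, the claim follows by taking expectations and using the convexity of $L_{\mathcal D}$. □

The cost of Algorithm 1 is exponential in $k$. Our second method attains the sharp bound $L(c\alpha+2\eta)$ without this cost. Like ORM, it selects a favorable target $z_i$ in each annotation. It also rewards targets that lie deep inside the annotation.

Let $K_i=\{tp:t\ge0,\ p\in C_i\}$, let $W_i$ be the linear span of this cone, and let $\mathbb B_i$ be the Euclidean unit ball of $W_i$. Put

$$n_i=\dim W_i\le k,\qquad D_i=\operatorname{diam}(C_i),\qquad \beta_i=LD_i/n_i^2.$$

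*Barrier risk minimization* minimizes

$$\Psi=\frac1m\sum_i\big[g(z_i,h(x_i))-\beta_i\ln\det M_i\big]\tag{8}$$

over $h\in\mathcal H$, $z_i\in C_i$ and symmetric positive definite operators $M_i$ on $W_i$, subject to $z_i+M_i\mathbb B_i\subseteq K_i$. This problem is feasible and jointly convex.

**Theorem 2.5.** *Let $\mathcal H$ be any convex class and let $0<\epsilon\le G/2$. If $\hat h$ is part of a feasible $\epsilon$-minimizer of (8), then*

$$\mathbb E\,\mathrm{ex}(\hat h)\le2\mathcal R_m+L\,\mathbb E\Big[\Big(1-\frac1{1+\dim C}\Big)\operatorname{diam}C\Big]+2L\eta+3\sqrt{G\epsilon}.$$

*In particular, the penalty for credal supervision is at most $L(c\alpha+2\eta)$.*

*Proof.* Let $h'$ minimize $L_S$, let $\pi_i\in C_i$ be nearest to $p_i$, and let $\tau\in(0,1/2]$. We build a competing feasible point, working with one index $i$ at a time and omitting it.

Put $u=\|M^{-1}\pi\|_2$ and $a=M^{-1}\pi/u$. Feasibility gives $z-\pi/u=z-Ma\in K$. Summing coordinates shows that $u\ge1$ and that $z=\pi/u+(1-1/u)\pi'$ for some $\pi'\in C$. By convexity of $d$,

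$$d(\pi,z)\le(1-1/u)D.\tag{9}$$

Let $z'=(1-\tau)z+\tau\pi$ and $N=(1-\tau)M+\tau\pi a^{\mathsf T}$. For every $b\in\mathbb B$,

$$z'+Nb=(1-\tau)(z+Mb)+\tau(1+\langle a,b\rangle)\pi\in K.$$

Moreover $N=M((1-\tau)I+\tau u\,aa^{\mathsf T})$, so $\ln\det N=\ln\det M+\ell$, where

$$\ell=(n-1)\ln(1-\tau)+\ln(1+\tau(u-1)).$$

The operator $M'=(NN^{\mathsf T})^{1/2}$ has the same determinant as $N$, and $M'\mathbb B=N\mathbb B$. Hence $(z',M')$ is feasible.

Use these replacements for all $i$, together with the hypothesis $(1-\tau)\hat h+\tau h'$. Joint convexity of $g$ and $\epsilon$-optimality give

$$\frac1m\sum_i[g(z_i,\hat h(x_i))-g(\pi_i,h'(x_i))]\le\frac\epsilon\tau-\frac1m\sum_i\frac{\beta_i\ell_i}\tau.$$

Replace $z_i$ by $\pi_i$ using (9), and then replace $\pi_i$ by $p_i$ in both terms. We obtain

$$L_S(\hat h)-L_S(h')\le2L\hat\eta+\frac\epsilon\tau+\frac Lm\sum_iD_i\Big(1-\frac1{u_i}-\frac{\ell_i}{\tau n_i^2}\Big).\tag{10}$$

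To bound the last factor, we show that for all $u\ge1$,

$$\frac1u+\frac{\ln(1+\tau(u-1))}{\tau n^2}\ge\frac{2n-1}{n^2}-2\tau.$$

For $u\le2n$, the inequality $\ln(1+s)\ge s-s^2/2$ bounds the second term below by $(u-1)/n^2-2\tau$, and it remains to use $1/u+u/n^2\ge2/n$. For $u>2n$ the second term alone suffices, since it exceeds its value at $u=2n$.

Also, $-\ln(1-\tau)\le\tau+\tau^2$ gives

$$-\frac{(n-1)\ln(1-\tau)}{\tau n^2}\le\frac{n-1}{n^2}+\frac\tau4.$$

The last factor in (10) is therefore at most $1-1/n_i+9\tau/4$. Since $LD_i\le G$, the total error is at most $\epsilon/\tau+9G\tau/4$. For $\tau=\frac23\sqrt{\epsilon/G}\le\frac12$ this equals $3\sqrt{G\epsilon}$. Now apply (2). □

**Corollary 2.2.** *Suppose that:*

- *each $C_i$ is given by rational linear inequalities, together with $D_i$;*
- *values and subgradients of $g$ are available from an oracle;*
- *$\mathcal H_S$ is an explicit affine image of a convex body that has a separation oracle, contains a known ball of radius $r$, and lies in a known ball of radius $R$.*

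*Then an $\epsilon$-minimizer of (8) can be found with a number of oracle calls and real arithmetic operations that is polynomial in the input size (including $m$ and $k$), in $\log(R/r)$ and in $\log(G/\epsilon)$.*

*Proof.* Rescale the body so that $R=1$. Homogenizing the inequalities of $C_i$ describes $K_i$ by inequalities $\langle a,\cdot\rangle\ge0$. With $\Pi_i$ the orthogonal projection onto $W_i$, the containment constraints become $\|M_i\Pi_ia\|_2\le\langle a,z_i\rangle$. We can thus separate from the feasible set and compute subgradients of $\Psi$. Because $z_i\pm M_ib$ has nonnegative coordinates for $b\in\mathbb B_i$, we have $\|M_i\|\le1$, and the feasible set is bounded.

Linear programming finds the affine hull of each $C_i$ and a relative interior point of polynomial bit length. In coordinates on these affine hulls, the feasible set therefore contains a ball of radius $r_0\le1$ on which $M_i\succeq r_0I$, with $\log(1/r_0)$ polynomially bounded. On that ball, $\Psi-\inf\Psi\le H:=2G+G\ln(1/r_0)$. Contract the ball towards an $\epsilon/2$-minimizer by the factor $\epsilon/(2H)$. By convexity, the resulting ball consists of feasible $\epsilon$-minimizers.

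In dimension $N$, the ellipsoid method finds an $\epsilon$-minimizer in $O(N^2\log(R'/r'))$ steps, provided that the feasible set lies in a ball of radius $R'$ and the feasible $\epsilon$-minimizers contain a ball of radius $r'$ [5]. This proves the claim. □

Unlike TRM, whose evaluation is NP-hard in general [9], the program (8) never maximizes the loss over a credal set. For $k\ge3$, its worst-case penalty is nevertheless strictly smaller than that of every instance of GRM, whenever $d=\mathrm{TV}$, $\alpha>0$ and $\alpha+2\eta<1$.

The diameters are an input to the method, and computing them may be hard for a general polytope and metric. They are immediate for candidate-label sets and contamination sets. For the $\ell_\infty$ metric, $2k$ linear programs give the diameter of any linear credal set. The proof of Theorem 2.5 also works with any upper bounds $D_i\le\operatorname{diam}(\Delta)$, which then replace the diameters in the guarantee.

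## 3 Conclusion

We have replaced the penalty in the generalization theorem of [9] by its exact minimax value $V$, for every convex Lipschitz loss and every law of the annotations, including miscalibrated ones. The standard instances of GRM lose a logarithmic factor relative to $V$, and no choice of aggregation operator removes this factor. Common approximate subgradients attain $V$, and a barrier added to ORM attains the sharp constant $1-1/k$.

Our optimality statements concern proper learners, the worst convex class, and the part of the excess risk that persists as $m\to\infty$. This leaves the following questions: 1) what is the exact price when the learner may predict outside $\mathcal H$? 2) can the constant $1-1/k$ be attained in polynomial time when the diameters are not supplied? 3) for which losses and credal sets can $V$ itself be attained in time polynomial in $k$?
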